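\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\MF}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Bad}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Posterior propriety in the mixture validation of nonlinear computer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A computer code can be validated by estimating a mixture of a pure-code model and a discrepancy-corrected model, with an improper Jeffreys prior on the parameters they share. The posterior is known to be proper when the code is linear and the discrepancy hyperparameters lie in compact sets. We remove both restrictions and obtain a necessary and sufficient condition. Consider $d$ calibration parameters, $n>d$ observations, and a class of codes that contains the usual nonlinear surrogates. The posterior is proper for almost all data exactly when $(1+1/k)^{d/2}$ is integrable under the hyperprior, where $k$ is the ratio of the noise variance to the discrepancy variance. Sufficiency holds for every correlation kernel and necessity for nondegenerate ones, with or without thresholded allocations. Higher moments of $1/k$ govern the Hausdorff measure of the exceptional data and give sharp criteria for a prescribed dataset. Under the independence Jeffreys prior, every proper hyperprior gives almost-everywhere propriety as soon as $n\ge 2d$, and this sample size cannot be lowered.
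\end{abstract}

\section{Introduction}

A computer code that stands in for a physical experiment has to be confronted with field measurements. In the framework of \citet{KOH}, the measurements are the sum of the code output $f(x,\theta)$, a Gaussian-process discrepancy $\delta(x)$ and a noise. Validation asks whether $\delta$ can be dropped, a question that \citet{Damblin} treated as one of model selection. Building on the mixture approach to testing of \citet{K14}, \citet{K19} and \citet{S26} answer it by estimating a mixture of the two models. The components share $\theta$ and the noise variance, so that these parameters can be given an improper prior. The method is therefore only as general as its guarantee of posterior propriety.

The current guarantee is Theorem~1 of \citet{S26}. It assumes a full-rank linear code, distinct design points and a stationary kernel that is continuous in its correlation length. It also assumes proper, compactly supported priors for that length and for the variance ratio $k$, which is kept away from zero. Its proof notes that, for $d$ calibration parameters, the term in which all observations carry a discrepancy grows like $k^{-d/2}$ as $k\to0$. The theorem does not treat the thresholded allocations introduced in the same paper, and nonlinear codes are left there for future work. The earlier theorem of \citet{K19}, stated for the independence Jeffreys prior, is also restricted to linear codes.

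Outside the mixture setting, propriety has mostly been studied for linear means; see \citet{BDS}, \citet{Mure} and the review of \citet{GD}. \citet{Gu} considers nonlinear calibration, but with a proper prior on $\theta$. In linear regression with the independence Jeffreys prior, $d+1$ observations suffice for almost all data under very general error laws \citep{BPV,FS00}. Exactly fitted observations may nevertheless destroy propriety \citep{FS99}, and so may the Jeffreys-rule prior when the errors are heavy-tailed \citep{VS}. In nonlinear regression, the Jeffreys prior is the area measure of the response surface \citep{BW,Bornkamp}. We know of no general propriety theorem for it in the presence of a discrepancy.

In this paper we establish propriety of the mixture posterior for nonlinear codes, with no compactness assumption and with or without thresholding. Theorem~\ref{thm:main} gives a necessary and sufficient moment condition for propriety at almost every dataset. It also shows that each further moment corresponds to one further codimension of the exceptional data. Theorem~\ref{thm:fixed} treats a prescribed dataset and contains the theorem of \citet{S26}. Theorem~\ref{thm:indep} treats the independence Jeffreys prior, for which the sample size $d+1$ of the linear theory becomes $2d$.

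Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} shows that the exponents are optimal and applies the results to the ball-drop experiment. Section~\ref{sec:conc} concludes, and the proofs are in the appendix.

\section{Statistical modeling framework}\label{sec:model}

{\bf\large Models in competition.} Let $Y=(y_1,\ldots,y_n)^\top$ be observed at inputs $x_1,\ldots,x_n$, not necessarily distinct. The parameter $\theta$ ranges over a nonempty open set $\Theta\subset\R^d$, with $1\le d<n$. The two models are
\[
\MF_0: y_i=f(x_i,\theta)+\epsilon_i,\qquad
\MF_1: y_i=f(x_i,\theta)+\delta(x_i)+\epsilon_i,
\]
with independent errors $\epsilon_i\sim\mathcal N(0,\lambda^2)$. Write
\[
F(\theta)=\bigl(f(x_i,\theta)\bigr)_{i\le n},\quad r(\theta)=Y-F(\theta),\quad
J=\det(DF^\top DF)^{1/2},\quad V=\overline{F(\Theta)}.
\]
We assume that $F$ is $C^1$ and that $J>0$. Points where $J=0$ receive no prior mass below, so they can be removed from $\Theta$. The code is \emph{linear} if $\Theta=\R^d$ and $F$ is a linear map.

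The code is \emph{tame} if the graph of $F$ is definable in an o-minimal expansion of the real field \citep{vdD}. By \citet{vdDM}, this holds whenever $\Theta$ and $F$ are built from finitely many arithmetic operations, comparisons, exponentials, logarithms and analytic functions restricted to compact boxes. Examples are polynomial and rational surrogates, kriging predictors with power-exponential or half-integer Mat\'ern kernels, and neural networks with logistic or ReLU activations. A definable map is $C^1$ outside a closed null set, which we also remove from $\Theta$.

{\bf\large Mixture of $\MF_0$ and $\MF_1$.} The mixture $\MF_\alpha$ of \citet{S26} is
\[
y_i=f(x_i,\theta)+\zeta_i\delta(x_i)+\epsilon_i,\qquad
\mathbb P(\zeta_i=1\mid\delta,\alpha)=(1-\alpha)\tau_i,
\]
with conditionally independent allocations $\zeta_i\in\{0,1\}$. For a threshold $s>0$ we set $\tau_i=\mathbf 1\{|\delta(x_i)|>s\}$. The value $s=0$ denotes the unthresholded mixture, in which $\tau_i=1$.

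{\bf\large Prior modeling.} The shared parameters have the prior
\begin{equation}\label{eq:prior}
\mu(\mathrm d\theta)\,\lambda^{-a-1}\dd\lambda,\qquad \mu(\mathrm d\theta)=J(\theta)\dd\theta .
\end{equation}
Under $\MF_0$, the Fisher information of $(\theta,\lambda)$ is block diagonal, with blocks $DF^\top DF/\lambda^2$ and $2n/\lambda^2$. Hence $a=d$ is the Jeffreys prior and $a=0$ is the independence Jeffreys prior. For a linear code these are the priors of \citet{S26} and \citet{K19}, respectively.

The weight has an independent prior $\alpha\sim\mathcal B(a_0,a_0)$, with $a_0>0$. The discrepancy vector is
\[
\delta=(\delta(x_i))_{i\le n}=\lambda k^{-1/2}U,\qquad U\sim\mathcal N_n(0,R_{\gamma,\theta}).
\]
Here $R=R_{\gamma,\theta}$ is the matrix, at the design points, of any covariance kernel with variances at most one. It depends measurably on $\theta$ and on a hyperparameter $\gamma$ in a measurable space $\Gamma$, and it may be singular. Dependence on $\theta$ is allowed in order to cover the orthogonal prior of \citet{Plumlee} for a nonlinear code. The hyperprior of $(k,\gamma)$ is any nonzero $\sigma$-finite measure $\nu$ on $(0,\infty)\times\Gamma$. We put
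\[
\sigma=(1+1/k)^{1/2},\qquad M_q=\int(1+1/k)^{q/2}\dd\nu\quad(q\ge0).
\]
In particular, $M_0<\infty$ means that $\nu$ is proper.

{\bf\large Marginal likelihood.} For $S\subset\{1,\ldots,n\}$, let $T$ be its complement and let $\Pi_S$ be the diagonal projection onto the coordinates in $S$. A set used as a subscript on a vector selects coordinates. Let $\phi_\lambda$ be the $\mathcal N_n(0,\lambda^2\Id)$ density. The marginal likelihood is
\begin{equation}\label{eq:m}
m(Y)=\sum_S\iiint\E\bigl[p_S(\delta)\,\phi_\lambda(r(\theta)-\Pi_S\delta)\bigr]\lambda^{-a-1}\dd\lambda\dd\mu\dd\nu ,
\end{equation}
where the expectation is over $U$ and $p_S(\delta)$ is the probability, averaged over $\alpha$, that $\{i:\zeta_i=1\}=S$. Since $m>0$, the posterior is proper exactly when $Y$ lies outside the Borel set
\[
\Bad=\{Y\in\R^n:m(Y)=\infty\}.
\]
With $p_0=\min_{0\le l\le n}\E[\alpha^{n-l}(1-\alpha)^l]>0$, we have $p_0\prod_{i\in S}\tau_i\le p_S\le1$. Let $m_S$ be the term of \eqref{eq:m} indexed by $S$, with $p_S$ replaced by one. Then
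\begin{equation}\label{eq:sandwich}
p_0\,m_\emptyset\le m\le\sum_Sm_S,\qquad\text{and}\qquad m\ge p_0\sum_Sm_S\ \text{ if }s=0.
\end{equation}
Integrating out $U$ and $\lambda$ gives
\begin{equation}\label{eq:mS}
m_S(Y)=C_{n,a}\iint(\det\Sigma_S)^{-1/2}\bigl(r^\top\Sigma_S^{-1}r\bigr)^{-(n+a)/2}\dd\mu\dd\nu,
\end{equation}
where $\Sigma_S=\Id+k^{-1}\Pi_SR\Pi_S$. In particular $m_\emptyset=C_{n,a}M_0\int\|r\|^{-n-a}\dd\mu$, so that
\begin{equation}\label{eq:M0}
M_0=\infty\quad\Longrightarrow\quad\Bad=\R^n .
\end{equation}
We write $c,C$ for positive finite constants, and $\asymp$ for equality up to such constants. We always have $R\preceq n\Id$. If also $R\succeq\varepsilon\Id$ for a fixed $\varepsilon>0$, then $\Sigma_S$ lies between two constant multiples of $\Id+k^{-1}\Pi_S$. Hence $\det\Sigma_S\asymp\sigma^{2|S|}$ and $(r^\top\Sigma_S^{-1}r)^{1/2}\asymp\|r\|/\sigma+\|r_T\|$, which gives
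\begin{equation}\label{eq:Phi}
m_S(Y)\asymp\int\Phi_T(\sigma)\dd\nu,\qquad
\Phi_T(\sigma)=\sigma^{a+|T|}\int\bigl(\|r\|+\sigma\|r_T\|\bigr)^{-n-a}\dd\mu .
\end{equation}

\section{Posterior propriety}\label{sec:results}

\subsection{The Jeffreys prior}

Let $\HH^t$ be the $t$-dimensional Hausdorff measure on $\R^n$, so that $\HH^n$ has the same null sets as Lebesgue measure. We use one condition on the code and, for converse statements only, one on the discrepancy.
\begin{itemize}
\item[I.] $\HH^{d+1}(V)=0$ and $\int(1+\|F\|)^{-d-1}\dd\mu<\infty$.
\item[II.] There are $\varepsilon>0$, a nonempty open set $\Theta_0\subset\Theta$ and a measurable set $\Gamma_0\subset\Gamma$ such that $R\succeq\varepsilon\Id$ on $\Gamma_0\times\Theta_0$, and $\nu(A\times\Gamma_0)\ge\varepsilon\,\nu(A\times\Gamma)$ for all Borel sets $A$.
\end{itemize}
Every tame code satisfies I (Lemma~\ref{lem:area}). Condition II holds, for example, if $k$ and $\gamma$ have independent proper priors, and $R$ is free of $\theta$ and nonsingular with positive prior probability.

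\begin{theorem}\label{thm:main}
Let $a=d$ and $s\ge0$. Suppose that the code is tame, or more generally that it satisfies I.
\begin{itemize}
\item[(i)] For every real $q\in[d,n-1]$, if $M_q<\infty$ then $\HH^{n+d-q}(\Bad)=0$.
\item[(ii)] Under II, for every integer $q\in[d,n-1]$,
\[
\HH^{n+d-q}(\Bad)=0\quad\Longleftrightarrow\quad M_q<\infty .
\]
In particular, the posterior of $\MF_\alpha$ is proper for almost every $Y$ if and only if
\[
\int(1+1/k)^{d/2}\dd\nu<\infty .
\]
If this integral diverges and $s=0$, the posterior is improper for every $Y$.
\end{itemize}
\end{theorem}

Part (i) places no restriction on the design, on the kernel, or on the conditional law of $\gamma$ given $k$.

\subsection{Prescribed datasets}

Recorded data are rounded and may fall in a null set, so we also give conditions for an individual $Y$.

\begin{theorem}\label{thm:fixed}
Let $a=d$, $s\ge0$ and $Y\notin V$.
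\begin{itemize}
\item[(i)] If $M_{n+d-1}<\infty$, the posterior is proper if and only if $\int\|r\|^{-n-d}\dd\mu<\infty$. The latter condition holds under I.
\item[(ii)] Suppose that the code is tame and that $R$ is free of $\theta$. Then $M_n<\infty$ implies propriety. For a linear code, $M_{n-1}<\infty$ is enough. If three different values are observed at one input, $M_0<\infty$ is enough.
\item[(iii)] Let $s=0$ and let $R\succeq\varepsilon\Id$ everywhere, for some $\varepsilon>0$. Put $T_\theta=\{i:r_i(\theta)=0\}$. Assume one of the following:
\begin{itemize}
\item the code is linear;
\item $\Theta$ is bounded and convex, $F$ extends to a $C^1$ map with $J>0$ near $\overline\Theta$, and $DF_{T_\theta}(\theta)$ has rank $\min(|T_\theta|,d)$ at every $\theta\in\overline\Theta$.
\end{itemize}
Then the posterior is proper if and only if $M_{h(Y)}<\infty$, where
\[
h(Y)=\max\Bigl\{d,\ \max_{\theta\in\overline\Theta}|T_\theta|\Bigr\}.
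\]
\end{itemize}
\end{theorem}

Under the assumptions of \citet{S26}, every $M_q$ is finite and $V$ is the column space of the regression matrix. Their theorem is thus a special case of (i). In (iii), the critical moment is set by the largest number of observations that the code can fit exactly. This is a counterpart, for the mixture, of the phenomenon described by \citet{FS99}.

\subsection{The independence Jeffreys prior}

\begin{theorem}\label{thm:indep}
Let $a=0$ and $s\ge0$. Suppose that the code is tame and that $R$ is free of $\theta$.
\begin{itemize}
\item[(i)] If $n\ge2d$, the posterior is proper for almost every $Y$ if and only if $\nu$ is proper.
\item[(ii)] For every $n>d$, it is proper for almost every $Y$ if $\int\log(2+1/k)\dd\nu<\infty$.
\item[(iii)] Whenever $d<n<2d$, there is a quadratic code with the following property. If $s=0$, II holds and $\int\log(2+1/k)\dd\nu=\infty$, then the posterior is improper for every $Y$.
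\end{itemize}
\end{theorem}

The number $2d$ has a geometric origin. The affine tangent planes of a tame response surface have at most a $(d-1)$-dimensional family of limits at infinity. These limit planes cover a set of dimension at most $2d-1$, and the proof shows that $m$ is locally integrable away from this set and from $V$.

\section{Examples}\label{sec:examples}

\subsection{Synthetic codes}

The following examples show that the exponents in I and in Theorem~\ref{thm:fixed} are optimal. We take $a=d$, $s=0$, $R=\Id$ and $T=\{2,\ldots,n\}$, and we use \eqref{eq:sandwich} and \eqref{eq:Phi}. If $k\sim\mathcal B(b_1,b_2)$, then $M_q<\infty$ exactly when $q<2b_1$.

\textbf{An oscillating code.} Let $d+1<\kappa<n+d$, $\Theta=(1,\infty)\times(0,1)^{d-1}$ and
\[
F(\theta)=\bigl(\theta_1,\ldots,\theta_d,\sin(\theta_1^\kappa),0,\ldots,0\bigr)^\top .
\]
Then $\HH^{d+1}(V)=0$ and $J\asymp1+\theta_1^{\kappa-1}|\cos(\theta_1^\kappa)|$, so $\mu\{\theta_1\le L\}\asymp L^\kappa$ for $L\ge2$. Thus $\int(1+\|F\|)^{-b}\dd\mu$ is finite for every $b>\kappa$. Since $r_T$ is bounded, for every $Y$ we have
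\[
\Phi_T(\sigma)\ge c\,\sigma^{-1}\mu\{\theta_1\le2\sigma\}\ge c\,\sigma^{\kappa-1}.
\]
With $2b_1=\kappa-1$, we obtain $\Bad=\R^n$, although $M_q<\infty$ for all $q<\kappa-1$. Taking $\kappa$ close to $d+1$ shows that the exponent $d+1$ in the integral of I cannot be increased. Taking $\kappa$ close to $n+d$ shows that the equivalence in Theorem~\ref{thm:fixed}(i) fails under any lower moment. In this example $\MF_0$ and $\MF_1$ both have proper posteriors for all $Y\notin V$, because $M_d<\infty$. Sharing the parameters is therefore not enough to pass propriety from the components to the mixture.

\textbf{A restricted linear code.} Let $\Theta=(1,2)\times(-1,1)^{d-1}$, $F(\theta)=(\theta^\top,0)^\top$ and $Y=0\notin V$. This code is tame. The set $\{\|r_T\|\le1/\sigma\}$ has measure at least $c\sigma^{1-d}$, so $\Phi_T(\sigma)\ge c\sigma^n$. Hence $M_n$ is optimal in Theorem~\ref{thm:fixed}(ii).

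\textbf{A linear code.} Some coordinate vector $Y$ lies outside $V$, and it has $h(Y)=n-1$. By Theorem~\ref{thm:fixed}(iii), $M_{n-1}$ is optimal for every linear code.

\subsection{Application to the ball-drop experiment}

\citet{S26} use the free-fall code $h_0-g_et^2/2$ at $n=45$ distinct times $t_i\ge0$, with the exponential kernel. Give its correlation length $\gamma$ any proper prior on $(0,1]$, and let $k\sim\mathcal B(b_1,b_2)$. The matrix $R_\gamma$ is continuous and positive definite, and it tends to $\Id$ as $\gamma\to0$. It is therefore uniformly positive definite. Suppose that the points $(t_i^2,y_i)$ are not all collinear. By Theorem~\ref{thm:fixed}(iii), the unthresholded Jeffreys posterior is proper exactly when $2b_1$ exceeds the largest number of these points on one line.

Adding quadratic air drag, with terminal velocity $v_\infty$, gives the tame nonlinear code
\[
f(t,\theta)=h_0-\frac{v_\infty^2}{g_e}\log\cosh\frac{g_et}{v_\infty},\qquad
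\theta=(h_0,g_e,v_\infty)\in\R\times(0,\infty)^2 .
\]
With $B=g_e/v_\infty$, its partial derivatives span the same space as
\[
1,\qquad 2B^{-2}\log\cosh Bt,\qquad 6B^{-4}(2\log\cosh Bt-Bt\tanh Bt).
\]
These functions tend to $1,t^2,t^4$ as $B\to0$, so $J$ is not identically zero. For any threshold, Theorem~\ref{thm:main} shows that the Jeffreys posterior is proper for almost every $Y$ exactly when $b_1>3/2$. Since $n\ge6$, Theorem~\ref{thm:indep} gives almost-everywhere propriety under the independence Jeffreys prior for every proper hyperprior.

\section{Conclusion}\label{sec:conc}

Mixture validation with a Jeffreys prior requires neither a linear code nor truncated hyperparameters. For tame codes and nondegenerate kernels, a single moment of $1/k$ decides propriety for almost all data, and higher moments decide how small the exceptional set is. With the independence Jeffreys prior and $n\ge2d$, no moment is needed.

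Two questions remain. The converse in Theorem~\ref{thm:main} uses II, and the case of replicated inputs in Theorem~\ref{thm:fixed}(ii) shows that some such condition is needed; we have not classified degenerate kernels. Also, for a prescribed dataset and a nonlinear code outside the scope of Theorem~\ref{thm:fixed}(iii), we give sufficient moments but not the critical one.

\appendix
\section*{Appendix}

Section~\ref{app:area} bounds the Jeffreys measure of a tame code. Sections~\ref{app:main}, \ref{app:fixed} and \ref{app:indep} prove Theorems~\ref{thm:main}, \ref{thm:fixed} and \ref{thm:indep}. All integrands are nonnegative, so the order of integration is immaterial. Constants never depend on the integration variables $\theta,\lambda,k,\gamma$.

\section{Jeffreys prior for a tame code}\label{app:area}

We use the following facts about o-minimal structures \citep[Chapters 3, 4 and 7]{vdD}.
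\begin{itemize}
\item[(O1)] Closures, images and derivatives of definable objects are definable. A definable set of dimension $e$ is a finite union of $C^1$ submanifolds of dimension at most $e$.
\item[(O2)] The sets in a definable family have a uniformly bounded number of connected components.
\item[(O3)] Definable maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$. If a definable map has an image of dimension at most $e$ and fibers of dimension at most $e'$, its domain has dimension at most $e+e'$.
\end{itemize}
The next lemma is a standard volume bound of tame geometry \citep[see][]{YC}. A similar projection argument was applied to the Jeffreys prior of logistic regression by \citet{Dowty}.

\begin{lemma}\label{lem:area}
Let $O\subset\R^e$ be open, with $e\le n$, and let $\Psi_v:O\to\R^n$ be a definable family of $C^1$ maps. Put $J\Psi_v=\det(D\Psi_v^\top D\Psi_v)^{1/2}$. There is $N<\infty$ such that, for all $v$,
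\begin{equation}\label{eq:area}
\int_O\psi(\Psi_v)\,J\Psi_v\le N\sum_{|I|=e}\int_{\R^e}\psi_I(u)\dd u
\end{equation}
whenever $\psi$ and the $\psi_I$ are nonnegative Borel functions with $\psi(z)\le\psi_I(z_I)$ for all $z$ and $I$. Moreover, every tame code satisfies I.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $J\Psi_v\le\sum_I|\det D(\Psi_v)_I|$. A solution of $(\Psi_v)_I=u$ at which $\det D(\Psi_v)_I\ne0$ is isolated, and is thus a connected component of the solution set. By (O2), there are at most $N$ such solutions, uniformly in $v$, $u$ and $I$. The change-of-variables formula with multiplicities gives \eqref{eq:area}.

For a tame code, apply \eqref{eq:area} to $F$, with $\psi$ and $\psi_I$ both given by $(1+\|\cdot\|)^{-d-1}$. This bounds the integral in I. By (O3), $\dim V\le d$, and so $\HH^{d+1}(V)=0$ by (O1).
\end{proof}

\section{Propriety of the joint posterior distribution}\label{app:main}

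In this section $a=d$. We condition on the standardized discrepancy, so that $R$ is never inverted. Define
\[
K_w(x)=\int_0^\infty\phi_\lambda(x-\lambda w)\lambda^{-d-1}\dd\lambda .
\]
Then
\begin{equation}\label{eq:cond}
m_S(Y)=\iint\E\bigl[K_w(Y-F(\theta))\bigr]\dd\mu\dd\nu,\qquad w=k^{-1/2}\Pi_SU .
\end{equation}
We have $1+\|w\|\le\sigma(1+\|U\|)$, and the coordinates of $U$ have variance at most one. Hence
\begin{equation}\label{eq:mom}
\E(1+\|w\|)^q\le C_q\,\sigma^q\qquad(q\ge0).
\end{equation}
The kernel $K_w$ is large only in a thin cone around the line spanned by $w$.

\begin{lemma}\label{lem:kernel}
Let $w\in\R^n$ and $\beta=1+\|w\|$, and let $\ell$ be a line containing $0$ and $w$. For $x\ne0$,
\[
K_w(x)\le C\,\frac{\beta^{n+d-1}}{\|x\|^{n+d}}\exp\left(-\frac{\beta^2\dist(x,\ell)^2}{4\|x\|^2}\right),
\]
where $C$ depends only on $n$ and $d$.
\end{lemma}

\begin{proof}
Put $u=x/\|x\|$ and $\Delta=\dist(w,\R u)=\|w\|\dist(u,\ell)$. The substitution $v=\|x\|/\lambda$ gives
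\[
K_w(x)=\frac{e^{-\Delta^2/2}}{(2\pi)^{n/2}\|x\|^{n+d}}\int_0^\infty v^{n+d-1}e^{-(v-u^\top w)^2/2}\dd v .
\]
The integral is at most $C\beta^{n+d-1}$. Since $\dist(u,\ell)\le1$, we have $\beta\dist(u,\ell)\le1+\Delta$. Therefore $\Delta^2/2\ge\beta^2\dist(u,\ell)^2/4-1/2$, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We integrate $m$ against a measure carried by the exceptional set, a device used in projection theory by \citet{Kaufman}. Put $t=n+d-q\in[d+1,n]$ and suppose that $\HH^t(\Bad)>0$. By I, $\HH^t(\Bad\setminus V)>0$.

Frostman's lemma \citep[Theorem 8.8]{Mattila} states that a Borel set of positive $\HH^t$ measure contains the compact support of a finite nonzero measure $\eta$ with $\eta(B(y,\rho))\le\rho^t$ for all balls. Take such an $\eta$, with support $Q\subset\Bad\setminus V$.

For every affine line $L$ and every $\rho>0$,
\[
\eta\{y:\dist(y,L)\le\rho\}\le C\rho^{t-1}.
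\]
Indeed, for $\rho\le1$ the part of $Q$ in this tube is covered by $C/\rho$ balls of radius $2\rho$. For $\rho>1$ it suffices that $\eta$ is finite. Summing over the shells $(j-1)\rho\le\dist(y,L)<j\rho$, we get
\begin{equation}\label{eq:tube}
\int e^{-\dist(y,L)^2/\rho^2}\,\eta(\mathrm dy)\le C\sum_{j\ge1}e^{-(j-1)^2}(j\rho)^{t-1}\le C\rho^{t-1}.
\end{equation}
The set $Q$ is compact and disjoint from the closed set $V$. Hence $\|y-z\|\asymp1+\|z\|$, uniformly over $y\in Q$ and $z\in V$. Apply Lemma~\ref{lem:kernel}, and then \eqref{eq:tube} with $L=z+\ell$ and $\rho=C(1+\|z\|)/\beta$. For all $z\in V$ and all $w$,
\[
\int K_w(y-z)\,\eta(\mathrm dy)\le C\,\frac{\beta^{n+d-1}}{(1+\|z\|)^{n+d}}\left(\frac{1+\|z\|}{\beta}\right)^{t-1}
=C\,\frac{(1+\|w\|)^q}{(1+\|z\|)^{q+1}} .
\]
By \eqref{eq:sandwich}, \eqref{eq:cond} and \eqref{eq:mom},
\[
\int m\dd\eta\le C\,M_q\int(1+\|F\|)^{-q-1}\dd\mu .
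\]
The right side is finite by I, since $q\ge d$. This contradicts $m=\infty$ on $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By (i), it remains to treat $M_q=\infty$. By \eqref{eq:M0}, we may assume that $M_0<\infty$. Condition II then gives
\begin{equation}\label{eq:div}
\int_{(0,k_0]\times\Gamma_0}k^{-q/2}\dd\nu=\infty\qquad\text{for every }k_0>0.
\end{equation}

\textbf{A lower bound.} Let $S$ be nonempty, with complement $T$. Suppose that $Y$ and $\theta_0\in\Theta_0$ satisfy
\begin{equation}\label{eq:fit}
r_T(\theta_0)=0\qquad\text{and, if }s>0,\qquad|r_i(\theta_0)|>s\ \text{ for all }i\in S.
\end{equation}
Choose a small closed ball $B\subset\Theta_0$ centered at $\theta_0$, and then $k_0>0$ with $\sqrt{k_0}$ below its radius. If $s>0$, choose them so that $|r_i|>s+\sqrt{k_0}$ on $B$ for all $i\in S$. For $k\le k_0$, let $A_k=B$ if $T=\emptyset$, and $A_k=B(\theta_0,\sqrt k)$ otherwise. In both cases $\|r_T\|\le C\sqrt k$ on $A_k$.

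Let $k\le k_0$, $\gamma\in\Gamma_0$, $\theta\in A_k$ and $\lambda\in[\sqrt k,2\sqrt k]$. The covariance of $\delta_S$ lies between $\varepsilon\Id$ and $4n\Id$, so its density is bounded below on bounded sets. The event $\|\delta_S-r_S(\theta)\|\le\sqrt k$ therefore has probability at least $ck^{|S|/2}$. On this event, $\tau_i=1$ for all $i\in S$, so that $p_S(\delta)\ge p_0$. On the same event, $\phi_\lambda(r-\Pi_S\delta)\ge ck^{-n/2}$. Finally, the integral of $\lambda^{-d-1}$ over $[\sqrt k,2\sqrt k]$ is $ck^{-d/2}$. From \eqref{eq:m} we obtain
\begin{equation}\label{eq:low}
m(Y)\ge c\int_{(0,k_0]\times\Gamma_0}k^{-(d+|T|)/2}\mu(A_k)\dd\nu .
\end{equation}

\textbf{Case $q=d$.} Take $T=\emptyset$ and any $\theta_0\in\Theta_0$. By \eqref{eq:div} and \eqref{eq:low}, every $Y$ satisfying \eqref{eq:fit} belongs to $\Bad$. These $Y$ form a nonempty open set, which is all of $\R^n$ when $s=0$.

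\textbf{Case $d<q\le n-1$.} Since $J>0$, we can choose $T$ with $|T|=q$ such that $DF_T$ has rank $d$ on a nonempty open set $\Theta_1\subset\Theta_0$. Now $\mu(A_k)\ge ck^{d/2}$, so \eqref{eq:div} and \eqref{eq:low} show that $\Bad$ contains
\[
\bigl\{Y:\ \text{for some }\theta_0\in\Theta_1,\ Y_T=F_T(\theta_0)\text{ and }|y_i-F_i(\theta_0)|>s\text{ for all }i\in S\bigr\}.
\]
This is the image of a nonempty open subset of $\R^{d+n-q}$ under the immersion $(\theta_0,Y_S)\mapsto(F_T(\theta_0),Y_S)$. It therefore has positive $\HH^{n+d-q}$ measure.
\end{proof}

\section{Propriety for a prescribed dataset}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\textbf{Part (i).} Drop the exponential factor in Lemma~\ref{lem:kernel}. With \eqref{eq:sandwich}, \eqref{eq:cond} and \eqref{eq:mom}, this gives
\[
cM_0\int\|r\|^{-n-d}\dd\mu\le m(Y)\le CM_{n+d-1}\int\|r\|^{-n-d}\dd\mu .
\]
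Since $Y\notin V$, we have $\|r\|\asymp1+\|F\|$. The integral is thus finite under I.

\textbf{Part (ii).} Fix $S$, $k$ and $\gamma$. The matrix $\Sigma=\Sigma_S$ is free of $\theta$ and satisfies $\Id\preceq\Sigma\preceq n\sigma^2\Id$. Write $\|x\|_\Sigma^2=x^\top\Sigma^{-1}x$.

For $|I|=d$, the projection of the ellipsoid $\{z:\|Y-z\|_\Sigma\le\rho\}$ onto the coordinates in $I$ has volume $C\rho^d(\det\Sigma_{II})^{1/2}$. Moreover $\det\Sigma_{II}\le\det\Sigma$, because every Schur complement of a matrix $\Sigma\succeq\Id$ dominates the identity. Lemma~\ref{lem:area} gives
\[
\mu\{\|r\|_\Sigma\le\rho\}\le C\rho^d(\det\Sigma)^{1/2}.
\]
Let $\rho_0=\inf_\theta\|r(\theta)\|_\Sigma$. Summing over the shells $2^j\rho_0\le\|r\|_\Sigma<2^{j+1}\rho_0$, $j\ge0$, yields
\begin{equation}\label{eq:ell}
(\det\Sigma)^{-1/2}\int\|r\|_\Sigma^{-n-d}\dd\mu\le C\rho_0^{-n}.
\end{equation}
Since $\rho_0\ge\dist(Y,V)/(\sqrt n\,\sigma)$, equation \eqref{eq:mS} gives $m_S(Y)\le CM_n$.

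Suppose next that three different values are observed at one input. Two of their indices, say $i$ and $j$, lie both in $S$ or both in $T$. Let $v=e_i-e_j$ be the difference of the corresponding coordinate vectors. Since $x_i=x_j$, we have $v^\top r=y_i-y_j$ and $v^\top\Sigma v=2$. The Cauchy--Schwarz inequality gives $\rho_0\ge|y_i-y_j|/\sqrt2$. By \eqref{eq:ell}, $m_S(Y)\le CM_0$.

Suppose finally that the code is linear. Let the columns of $H$ be an orthonormal basis of $V^\perp$, and put $v=H^\top Y\ne0$ and $\Omega=H^\top\Sigma H$. The image of $\mu$ under $F$ is Lebesgue measure on $V$. Integrating the $\mathcal N_n(F(\theta),\lambda^2\Sigma)$ density at $Y$ against $\mu$ therefore gives the $\mathcal N_{n-d}(0,\lambda^2\Omega)$ density at $v$. Integration against $\lambda^{-d-1}\dd\lambda$ then gives
\[
C(\det\Omega)^{-1/2}(v^\top\Omega^{-1}v)^{-n/2}\le C\omega^{(n-1)/2}\|v\|^{-n}.
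\]
Here $\omega\le n\sigma^2$ is the largest eigenvalue of $\Omega$, and $\det\Omega\ge\omega$ because $\Omega\succeq\Id$. Hence $m_S(Y)\le CM_{n-1}$. In all three cases we conclude by \eqref{eq:sandwich}.

\textbf{Part (iii).} By \eqref{eq:sandwich} and \eqref{eq:Phi}, it suffices to prove that $\sum_T\Phi_T(\sigma)\asymp\sigma^{h(Y)}$ for $\sigma\ge1$.

For the lower bound, first note that $\Phi_\emptyset(\sigma)\ge c\sigma^d$. Next let $\theta_0\in\overline\Theta$ and $T=T_{\theta_0}$. By convexity, $\Theta\cap B(\theta_0,1/\sigma)$ has $\mu$-measure at least $c\sigma^{-d}$. On this set $\|r\|+\sigma\|r_T\|\le C$, so $\Phi_T(\sigma)\ge c\sigma^{|T|}$.

For the upper bound, fix $T$ and suppose that $r_T(\theta_0)=0$ for some $\theta_0\in\overline\Theta$. Let $j$ be the rank of $DF_T(\theta_0)$. Extend a basis of its rows to a set $I$ such that $|I|=d$, $|I\cap T|=j$ and $DF_I(\theta_0)$ is invertible. Then $u=r_I$ is a coordinate system on a neighborhood $O$ of $\theta_0$, with $\mathrm d\mu\le C\dd u$ on $O\cap\Theta$. Since $Y\notin V$, we have $\|r\|\ge c(1+\|u\|)$. The contribution of $O$ to $\Phi_T(\sigma)$ is thus at most
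\begin{equation}\label{eq:local}
C\sigma^{d+|T|}\int_{\R^d}\bigl(1+\|u_{I\setminus T}\|+\sigma\|u_{I\cap T}\|\bigr)^{-n-d}\dd u=C\sigma^{d+|T|-j}.
\end{equation}

For a linear code we may take $O=\R^d$. The rows indexed by $I\cap T$ span those indexed by $T$, so the solution of $r_I=0$ also satisfies $r_T=0$. Hence $d+|T|-j=|I\cup T|\le h(Y)$. If instead $r_T$ has no zero, then $\|r_T\|\ge c$. Using any $I$ with $DF_I$ invertible, we get
\[
\Phi_T(\sigma)\le C\sigma^{d+|T|}\int_{\R^d}(\sigma+\|u\|)^{-n-d}\dd u=C\sigma^{d+|T|-n}\le C\sigma^d .
\]

For bounded $\Theta$, the number of rows minus the rank cannot decrease when rows are added. Since $T\subset T_{\theta_0}$, the rank assumption gives $|T|-j\le\max(|T_{\theta_0}|-d,0)$. The exponent in \eqref{eq:local} is again at most $h(Y)$. A point with $r_T(\theta_0)\ne0$ has a neighborhood that contributes at most $C\sigma^{|T|-n}\le C$. Finitely many neighborhoods of these two kinds cover $\overline\Theta$, which completes the proof.
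\end{proof}

\section{Propriety under the independence Jeffreys prior}\label{app:indep}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
By \eqref{eq:M0}, we may assume throughout that $\nu$ is a probability measure. Fix $S$ and put $\xi=Z+k^{-1/2}\Pi_SU$, where $(k,\gamma)\sim\nu$ and $Z\sim\mathcal N_n(0,\Id)$ is independent of $(k,\gamma,U)$. The law of $\xi$ is free of $(\theta,\lambda)$. For a closed ball $Q$,
\begin{equation}\label{eq:G}
\int_Qm_S(Y)\dd Y=\E\,G(\xi),\qquad
G(v)=\int_\Theta\int_0^\infty\mathbf 1\{F(\theta)+\lambda v\in Q\}\,\frac{\mathrm d\lambda}{\lambda}\,\mu(\mathrm d\theta).
\end{equation}
An open set is a countable union of closed balls. For (i) and (ii), it is therefore enough to show that \eqref{eq:G} is finite whenever $Q$ avoids a fixed closed null set.

\textbf{Part (i).} We begin with a dimension count at infinity, in the spirit of the generalized critical values of \citet{KOS}. Let $P_\theta$ be the orthogonal projector onto the orthogonal complement of the range of $DF(\theta)$. Define
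\begin{align*}
A&=\bigl\{\bigl((1+\|F(\theta)\|)^{-1},\,P_\theta,\,P_\theta F(\theta)\bigr):\theta\in\Theta\bigr\},\\
\Lambda&=\{(P,p):(0,P,p)\in\overline A\},\\
W&=\{y\in\R^n:Py=p\text{ for some }(P,p)\in\Lambda\}.
\end{align*}
These sets are definable, and $\dim A\le d$. Since $\{0\}\times\Lambda\subset\overline A\setminus A$, (O3) gives $\dim\Lambda\le d-1$. Each $P$ occurring in $\Lambda$ is an orthogonal projector of rank $n-d$, so $\{y:Py=p\}$ has dimension at most $d$. By (O3) again,
\[
\dim\overline W\le2d-1<n .
\]
Thus $V\cup\overline W$ is a closed null set. Let $Q$ be a closed ball disjoint from it.

There are $c_0,L_0>0$ such that
\begin{equation}\label{eq:transv}
\|P_\theta(y-F(\theta))\|\ge c_0\qquad\text{whenever }y\in Q\text{ and }\|F(\theta)\|>L_0 .
\end{equation}
Otherwise we could find $y_l\in Q$ and $\theta_l\in\Theta$ with $\|F(\theta_l)\|\to\infty$ and $P_{\theta_l}(y_l-F(\theta_l))\to0$. Along a subsequence, $y_l\to y\in Q$ and $P_{\theta_l}\to P$. Then $P_{\theta_l}F(\theta_l)\to Py$, so $(P,Py)\in\Lambda$ and $y\in W$, a contradiction.

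We now bound $G(v)$ uniformly in $v$. Clearly $G(0)=0$, so let $v\ne0$. Put $\rho=\dist(F(\theta),Q)$. The inner integral in \eqref{eq:G} runs over values of $\lambda$ with $\rho\le\lambda\|v\|\le\rho+\operatorname{diam}Q$. It is therefore at most $\log(1+\operatorname{diam}Q/\dist(Q,V))$. By Lemma~\ref{lem:area}, $\mu\{\|F\|\le L_0\}<\infty$. The region $\|F\|\le L_0$ thus contributes a bounded amount to $G(v)$.

For the remaining region, consider the definable family $\Psi_v(\theta,\lambda)=F(\theta)+\lambda v$ on $\Theta\times(0,\infty)$. Its $(d+1)$-dimensional Jacobian is $J\Psi_v=J(\theta)\|P_\theta v\|$. If $\Psi_v(\theta,\lambda)\in Q$ and $\|F(\theta)\|>L_0$, then \eqref{eq:transv} gives $\lambda\|P_\theta v\|\ge c_0$, that is,
\[
J(\theta)/\lambda\le J\Psi_v/c_0 .
\]
This region therefore contributes at most $c_0^{-1}\iint\mathbf 1\{\Psi_v\in Q\}J\Psi_v\dd\theta\dd\lambda$. Apply Lemma~\ref{lem:area} with $e=d+1$, $\psi=\mathbf 1_Q$, and $\psi_I$ the indicator of the projection of $Q$. The resulting bound is free of $v$. Hence $\sup_vG(v)<\infty$, which proves (i).

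\textbf{Part (ii).} Let $Q$ be disjoint from $V$, and split \eqref{eq:G} at $\lambda=1$. By Lemma~\ref{lem:area}, $\mu\{F\in Q-\lambda\xi\}\le C$. This measure vanishes unless $\lambda\|\xi\|\ge\dist(Q,V)$. Since $\|\xi\|\le\sigma(\|Z\|+\|U\|)$, the range $\lambda\le1$ contributes at most
\[
C\,\E\log^+\frac{\|\xi\|}{\dist(Q,V)}\le C\int\log(2+1/k)\dd\nu<\infty .
\]
For $\lambda>1$, use $\phi_\lambda(x)\le C\lambda^{-n}\exp(-\|x_I\|^2/(2\lambda^2))$ in Lemma~\ref{lem:area}. This gives $\int\phi_\lambda(z-F)\dd\mu\le C\lambda^{d-n}$, uniformly in $z\in\R^n$. Take $z=Y-\lambda k^{-1/2}\Pi_SU$ and integrate over $Y\in Q$. The range $\lambda>1$ contributes at most $C\int_1^\infty\lambda^{d-n-1}\dd\lambda<\infty$.

\textbf{Part (iii).} Put $j=n-d$, so that $1\le j\le d-1$. On $\Theta=(0,\infty)\times\R^{d-1}$, define
\[
F(\theta)=\bigl(\theta_1,\ \theta_1\theta_2,\ldots,\theta_1\theta_d,\ \theta_2,\ldots,\theta_{j+1}\bigr)^\top .
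\]
The first $d$ rows of $DF$ have determinant $\theta_1^{d-1}$, so $J\ge\theta_1^{d-1}$. Fix any $Y$ and let $T=\{d+1,\ldots,n\}$. Consider the region
\[
1\le\theta_1\le\sigma,\qquad|\theta_{i+1}-y_{d+i}|\le\theta_1/\sigma\ \ (1\le i\le j),\qquad0\le\theta_i\le1\ \ (j+1<i\le d).
\]
There $\theta_2,\ldots,\theta_d$ are bounded, and $\|r\|+\sigma\|r_T\|\le C\theta_1$. With $a=0$ in \eqref{eq:Phi},
\[
\Phi_T(\sigma)\ge c\,\sigma^j\int_1^\sigma\theta_1^{-n}\,\theta_1^{d-1}\Bigl(\frac{\theta_1}{\sigma}\Bigr)^j\dd\theta_1=c\log\sigma .
\]
Since $R$ is free of $\theta$, the comparison \eqref{eq:Phi} applies to the part of \eqref{eq:mS} where $\gamma\in\Gamma_0$. By \eqref{eq:sandwich} and II,
\[
m(Y)\ge c\int_{(0,\infty)\times\Gamma_0}\log\sigma\dd\nu\ge c\,\varepsilon\int\log\sigma\dd\nu=\infty .\qedhere
\]
\end{proof}

\end{document}
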